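# Critical Scenarios in Multistage Nonlinear Model Predictive Control under Small Uncertainty: Exactness, Horizon-Independent Bounds and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage nonlinear model predictive control (NMPC) optimizes over a scenario tree that grows exponentially with the horizon. Sensitivity-assisted schemes keep one worst-case scenario per constraint and linearize the others. We determine when this idea reproduces the fully branched problem, for hard constraints and small, stagewise independent uncertainty around a regular nominal solution that satisfies a constant rank condition. The criterion involves only the nominal problem: when its first $t$ inputs are frozen, the multiplier set must have a single, nondegenerate vertex, for every $t$.

Suppose that this test is passed and that certain closed-loop sensitivities have unique worst cases. Then, in the locally optimal fully branched solution, each active constraint binds exactly when the latest disturbances follow one explicit sequence. This solution extends to a policy that satisfies the constraints for all disturbances between the scenarios. One nonlinear program (NLP) of nominal size gives its first move with an error quadratic in the uncertainty. Under uniform regularity, stability and look-ahead bounds, the admissible uncertainty and the error constant are independent of the horizon.

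Conversely, suppose that one of the multiplier sets has two vertices. Then the same nominal problem admits disturbance models in which sensitivities of any fixed order need exponentially many explicit scenarios to attain the optimal first-order cost. For rational data, computing that cost exactly is #P-hard.

**Keywords:** *Robust Nonlinear Model Predictive Control, Stochastic Programming, Sensitivity, Critical Scenarios*

## 1. Introduction

Multistage NMPC represents uncertainty by a scenario tree and assigns a control input to each node [10, 14]. It accounts for future feedback, at the price of a problem that is exponential in both the horizon and the number of uncertain parameters. For nonlinear plants it also enforces the constraints only at the parameter values in the tree. Covering the values in between usually requires further measures, such as tubes [17].

Holtorf et al. [9] proposed keeping only the scenarios most likely to violate a constraint. The sensitivity-assisted multistage NMPC (samNMPC) of Yu and Biegler [19] and Thombre et al. [18] selects one such critical scenario per constraint, from the signs of sensitivities at fixed inputs, and approximates the others linearly. For uncertainty of size $\varepsilon$, the error bound in [18] is $O(\varepsilon)$, which standard NMPC also attains. This leaves open whether the fully branched solution is really governed by one scenario per constraint, and if so by which one.

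Several related results are known. Linearized constraint back-offs approximate robust NLPs without recourse [4]. Without inequality constraints, the nominal input is already within $O(\varepsilon^2)$ of the optimal one [11]. Exponential decay of sensitivity gives horizon-independent estimates for deterministic NLPs [15] and for unconstrained linear-quadratic problems on trees [16]. Affine policies are optimal in special classes of linear problems [1, 6, 12]. To our knowledge, none of these results identifies the binding scenarios of a nonlinear multistage problem with hard constraints.

In this study, we give a test on the nominal problem that settles the question for small uncertainty, apart from a degenerate case that requires the multipliers to lie in a set of measure zero. We assume the usual regularity conditions of NLP sensitivity and a constant rank condition.

- **If the test is passed** and the closed-loop worst cases are unique, Theorem 1 identifies the active set of the locally optimal fully branched solution exactly. It proves constraint satisfaction between the scenarios and recovers the first move to $O(\varepsilon^2)$ without a tree. The constants are independent of the horizon under the uniform bounds of Assumptions 2 and 3.
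- **If the test fails** through a second vertex, Theorem 2 shows that, for suitable disturbance models, no combination of a few critical scenarios with sensitivities of fixed order attains the optimal first-order cost. This applies to every such nominal problem.

The correct critical scenarios need not be those of [18]. They are worst cases of nonnegative combinations of constraints that later inputs cannot influence. Such combinations are familiar as induced constraints in stochastic programming [13] and from flexibility analysis [7].

Section 2 introduces the problems and the test. Section 3 constructs the critical scenarios and the reduced NLP, and Section 4 proves the two theorems. Section 5 gives two analytical case studies, and Section 6 concludes.

## 2. Background development

### 2.1. Standard NMPC

Consider the system

$$x_{t+1}=f_t(x_t,u_t,p_t),\qquad t=0,\dots,N-1, \tag{1}$$

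with given $x_0$ and uncertain parameters $p_t\in\mathbb R^{n_d}$. The objective is a sum of stage costs in $(x_t,u_t)$ and a terminal cost. Each scalar inequality $i$ belongs to a stage $\ell(i)\le N$ and involves the state and input of that stage, or the state alone if $\ell(i)=N$. All functions are $C^5$. We write $|\cdot|$ for the maximum norm and its induced norms, and $|\cdot|_2$ for the Euclidean norm.

Eliminating the states gives functions $J(u,p)$ and $g_i(u,p)$ of the input and parameter sequences. Standard NMPC solves

$$\min_u\ J(u,0)\quad\text{s.t.}\quad g_i(u,0)\le0\ \text{ for all } i. \tag{2}$$

Fix a Karush–Kuhn–Tucker (KKT) point $u^*$ with cost $J^*$. From now on, $g$ is the vector of the $n_a$ constraints active at $u^*$, and $\lambda$ is their multiplier vector. At $(u^*,0)$, set

$$G=\frac{\partial g}{\partial u},\qquad H_t=\frac{\partial g}{\partial p_t},\qquad W=\nabla^2_{uu}(J+\lambda^Tg),\qquad M=\begin{bmatrix}W&G^T\\G&0\end{bmatrix}.$$

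### 2.2. Ideal multistage NMPC

Let $p_t=\varepsilon d_t$. The $d_t$ are independent, have mean zero, and take values in finite sets $\mathbb M_t\subset[-1,1]^{n_d}$ with positive weights $\omega_t$. The usual choice is the grid $\{-1,0,1\}^{n_d}$. Let $\mathbb D_t$ be the convex hull of $\mathbb M_t$, and write $Hd=\sum_tH_td_t$.

A *policy* is a function $u(d)$ whose block $u_t$ depends only on $d_0,\dots,d_{t-1}$. The fully branched problem is

$$\begin{aligned}V(\varepsilon)=\min_{\text{policies}}\ &\mathbb E\,J(u(d),\varepsilon d)\\ \text{s.t. }\ &g_i(u(d),\varepsilon d)\le0,\quad |u(d)-u^*|\le\delta\qquad\text{for all } i \text{ and } d\in\textstyle\prod_t\mathbb M_t.\end{aligned} \tag{3}$$

The small radius $\delta$ is independent of $\varepsilon$ and selects the local solution associated with $u^*$. For convex problems it can be dropped once it is inactive.

### 2.3. NLP sensitivity and frozen problems

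Let $\mathcal U_t$ be the space of input sequences that vanish before stage $t$, and let $G^t$ be the restriction of $G$ to $\mathcal U_t$.

**Assumption 1.**

- The rows of $G$ are linearly independent, $\lambda>0$, and $W$ is positive definite on $\ker G$.
- For each $t$, the rank of $\partial g(u,0)/\partial(u_t,\dots,u_{N-1})$ is constant for $u$ near $u^*$.

Define

$$K_t=(G\,\mathcal U_t)^\perp,\qquad P_t=(\lambda+K_t)\cap\mathbb R^{n_a}_+.$$

Then $P_t$ is the multiplier set of (2) when $u_0,\dots,u_{t-1}$ are frozen. These polyhedra increase from $P_0=\{\lambda\}$ to $P_N=\mathbb R^{n_a}_+$.

At a vertex of $P_t$, the rows of $G^t$ with positive multipliers are independent. The vertex is *nondegenerate* if these rows span the row space of $G^t$. For given $G$, all vertices are nondegenerate unless $\lambda$ lies in a finite union of proper subspaces.

**Definition 1.** *(Multiplier test) The nominal solution passes the test if every $P_t$ has exactly one vertex $v^t$, and this vertex is nondegenerate.*

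Given a nondegenerate vertex $v^t$ with support $B_t$, let $R_t$ be the projection onto $\{y:y_j=0\text{ for }j\in B_t\}$ along $G\,\mathcal U_t$. Thus $R_ty$ is what remains of a constraint perturbation $y$ after the inputs from stage $t$ onward have restored the constraints in $B_t$.

The next lemma is a simplex tableau criterion; compare [3].

**Lemma 1.** *A nondegenerate vertex $v^t$ is the only vertex of $P_t$ if and only if $R_t\ge0$ entrywise. If the test is passed, then $B_{t+1}\subset B_t$, and $R_tR_k=R_t$ for $t\le k$.*

*Proof.* The matrix $R_t^T$ projects onto $K_t$ and annihilates vectors supported on $B_t$. Hence every $\mu\in\lambda+K_t$ satisfies

$$\mu=v^t+R_t^T\mu. \tag{4}$$

The right side involves only the coordinates $\mu_i$ with $i\notin B_t$, and these parametrize $\lambda+K_t$. If $R_t\ge0$, then $P_t$ is an orthant in these coordinates and has one vertex. If $(R_t)_{ij}<0$, increasing $\mu_i$ from $v^t$ traces a bounded edge of positive length, which ends at another vertex.

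If the test is passed, (4) applied to $v^t\in P_{t+1}$ gives $v^t\ge v^{t+1}$, so the supports are nested. Finally, $I-R_k$ has range $G\,\mathcal U_k\subset\ker R_t$. ■

For example, the test is passed whenever the nonzero rows of each $G^t$ are independent, because $R_t$ is then a coordinate projection.

## 3. Multistage NMPC with closed-loop critical scenarios

Throughout this section, Assumption 1 holds and the test is passed.

### 3.1. Selecting critical scenarios

Assign to each active constraint a decision stage and a window,

$$\tau(i)=\max\{t:i\in B_t\},\qquad T_i=\{\tau(i),\dots,\ell(i)-1\}.$$

We have $\tau(i)\le\ell(i)$, and the window may be empty. The *closed-loop sensitivity* is

$$\widehat H_t=R_{t+1}H_t.$$

Its row $i$ vanishes unless $t\in T_i$. Indeed, row $i$ of $R_{t+1}$ is zero for $t<\tau(i)$. For $t\ge\ell(i)$ it is the $i$th unit row, and row $i$ of $H_t$ is zero.

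The *critical scenario* $c^i$ and the *back-off* $b_i$ are

$$c^i_t\in\arg\max_{d_t\in\mathbb M_t}(\widehat H_td_t)_i\quad(t\in T_i),\qquad b_i=\sum_{t\in T_i}(\widehat H_tc^i_t)_i. \tag{5}$$

On the usual grid, $c^i_t$ is the sign vector of row $i$ of $\widehat H_t$. The rule in [18] uses $H_t$ instead.

### 3.2. Accounting for the noncritical scenarios

Choose matrices $S_t$ with columns in $\mathcal U_{t+1}$ such that $GS_t=\widehat H_t-H_t$. Define

$$q=\sum_i\sum_{t\in T_i}\lambda_i\sum_j(R_{t+1})_{ij}\left(\nabla^2_{uu}g_j\,S_t+\nabla^2_{up_t}g_j\right)c^i_t, \tag{6}$$

with derivatives taken at $(u^*,0)$. The reduced problem is

$$\min_u\ J(u,0)+\varepsilon q^Tu\quad\text{s.t.}\quad g(u,0)+\varepsilon b\le0, \tag{7}$$

together with the nominally inactive constraints. It has the same size as (2).

### 3.3. Overall algorithm

```
Algorithm 1
1. Solve the standard NMPC problem (2).
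2. For each t, find a vertex of P_t by linear programming. Check that it
   is nondegenerate and that R_t >= 0. Otherwise, report failure.
3. Compute the critical scenarios, b and q from (5) and (6).
4. Solve (7) near u* and apply the first input.
```

On the usual grid, steps 2 and 3 have cost polynomial in $N$ and in all dimensions, including $n_d$. No tree is formed.

## 4. Exactness properties

### 4.1. Preliminaries

The following bounds make the results uniform in $N$.

**Assumption 2.** *The test is passed, and there are constants $L$, $r$ and $\rho<1$ such that:*

- The numbers of states, inputs and constraints per stage are at most $L$. The derivatives of orders one to five of the stage functions are bounded by $L$ within distance $1/L$ of the nominal trajectory.
- The linearized state transition matrices over $k$ steps are bounded by $L\rho^k$.
- Inactive constraints have nominal values at most $-1/L$. Moreover, $|\lambda|\le L$, and $v^t_i\ge1/L$ for $i\in B_t$.
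- The rows $B_t$ of $G^t$ have smallest singular value at least $1/L$, and $\zeta^TW\zeta\ge|\zeta|_2^2/L$ on $\ker G$.
- *(Look-ahead)* If $(R_t)_{ij}\ne0$ for some $t$, then $\ell(j)-\tau(i)\le r$.

Since $R_N=I$, each window has at most $r$ stages. Mixed state and input constraints are allowed, so the plant may first be stabilized by linear feedback. A single problem that satisfies Assumption 1 and passes the test always satisfies Assumption 2 with some constants.

**Assumption 3.** *There is a constant $L'$ such that:*

- All weights, and all distances between distinct points of each $\mathbb M_t$, are at least $1/L'$.
- *(Unique worst case)* For $t\in T_i$ and $d_t\in\mathbb M_t$, we have $(\widehat H_t(c^i_t-d_t))_i\ge|c^i_t-d_t|/L'$.

By convexity, the last inequality extends to $\mathbb D_t$. On the grid it holds if the relevant sensitivities are bounded away from zero. It is required only at the nominal solution.

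In Sections 4.1 and 4.2, $C$ and $c$ denote positive constants depending only on $L,L',r,\rho$.

**Derivative bounds.** By the stability bound, the linearized state and costate equations have inverses bounded in the maximum norm. The implicit function theorem therefore shows that

$$(u,p,\mu)\mapsto\big(g,\ \nabla_u(J+\mu^Tg)\big) \tag{8}$$

has derivatives up to order four bounded independently of $N$, for $|u-u^*|+|p|\le c$ and bounded $|\mu|$. The inactive constraints obey the same bounds. By the chain rule, the entries of $G$ and $W$ decay exponentially with the distance between their stages. Assumption 2 also bounds the entries of $R_t$.

**Operators.** We work with functions of $d$ on the whole continuum $\prod_t\mathbb D_t$. Let $\mathbb E_t$ average over $d_t,\dots,d_{N-1}$ with the tree weights, leaving the earlier arguments free. Put $\Delta_t=\mathbb E_{t+1}-\mathbb E_t$.

We assign the input block $u_t$ to stage $t$ and the constraint entry $i$ to stage $\tau(i)$. The operator $\Pi$ applies $\mathbb E_t$ to every entry assigned to stage $t$. A function $z$ is *adapted* if $\Pi z=z$. Policies are precisely the adapted input sequences. For any constraint-indexed function $w$,

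$$\Pi G^Tw=0\quad\Longrightarrow\quad\mathbb E_tw\in K_t\ \text{ for all } t, \tag{9}$$

as one sees by applying $\mathbb E_t$ to the blocks $k\ge t$.

We use two norms:

$$\|z\|=\sup_d|z(d)|+\sup_{d,d'}\frac{|z(d)-z(d')|}{|d-d'|},\qquad \|z\|_2^2=\mathbb E|z|_2^2.$$

In the first, $d$ and $d'$ differ in exactly one stage. The second is used for restrictions to the tree, on which all our operators also act. By the derivative bounds, composition with (8) is differentiable in $\|\cdot\|$ with a uniformly Lipschitz derivative on bounded sets.

The first lemma is certainty equivalence in factorized form. Its point is a bound that holds scenario by scenario.

**Lemma 2.** *Under Assumptions 1 and 2, the operator $\mathcal K=\Pi M$ is invertible on adapted functions. In both norms, its inverse is bounded by a constant depending only on $L,r,\rho$.*

*Proof.* Order $M$ by assigned stages. Its trailing principal submatrix $M_t$ is the KKT matrix for the inputs $\mathcal U_t$ and the constraints $B_t$. The null space of these constraints is $\mathcal U_t\cap\ker G$, so Assumption 2 bounds $|M_t^{-1}|_2$. Let $X_t$ be $M_t^{-1}$ padded with zeros, with $X_N=0$.

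For adapted $e$, and with $\mathbb E_{-1}=0$, put

$$z=\sum_{t<N}X_t(\mathbb E_t-\mathbb E_{t-1})e=\sum_{t<N}(X_t-X_{t+1})\mathbb E_te. \tag{10}$$

The first form shows that $z$ is adapted and that $(\Pi Mz)_k=\sum_{t\le k}(\mathbb E_t-\mathbb E_{t-1})e_k=e_k$. If $\mathcal Kz=0$, each increment $(\mathbb E_t-\mathbb E_{t-1})z$ is supported on stages $k\ge t$ and is annihilated by $M_t$. Hence $z=0$.

For the bound we use exponential decay, as in [15]. Conjugating $M_t$ by the block diagonal matrix with entries $e^{\pm\alpha k}$ changes it by $O(\alpha)$ in Euclidean norm. For a small fixed $\alpha>0$, this gives $|(X_t)_{kk'}|\le Ce^{-\alpha|k-k'|}$.

Now $X_t-X_{t+1}=X_t(I-MX_{t+1})$. The block rows of $I-MX_{t+1}$ after $t$ vanish, and $X_t$ annihilates those before $t$. Only block row $t$ contributes, so after decreasing $\alpha$,

$$|(X_t-X_{t+1})_{kk'}|\le Ce^{-\alpha(|k-t|+|k'-t|)}.$$

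The sum of these bounds over $t$ has bounded row and column sums. Each $\mathbb E_t$ is a contraction in both norms, so the second form of (10) proves the claim. ■

We next relate critical scenarios to averages. The operator $\mathcal C$ replaces $d_t$ by $c^i_t$, for all $t\in T_i$, in entry $i$ of a constraint-indexed function. Let

$$\chi_i(d)=\prod_{t\in T_i}\frac{(1-L'|d_t-c^i_t|)^+}{\omega_t(c^i_t)}.$$

On the tree, $\chi_i$ is the indicator of the critical scenario divided by its probability. We write $\chi m$ for the entrywise product. For any constraint-indexed $w$, put

$$w^\flat=w-\sum_tR_{t+1}^T\Delta_tw.$$

**Lemma 3.** *Suppose Assumptions 1 and 2 and the first part of Assumption 3 hold.*

*(a) For policies $\zeta$, we have $\mathcal CG\zeta=\Theta\,\Pi G\zeta$ for an invertible operator $\Theta$ on adapted functions. Moreover, $\Pi G\zeta=0$ implies $G\zeta=0$.*

*(b) The function $w^\flat$ is adapted, and $\Pi G^Tw^\flat=\Pi G^Tw$. The operator $\Theta'm=(\chi m)^\flat$ is invertible on adapted functions. The operators $\Theta$, $\Theta'$ and their inverses are bounded by $C$ in both norms.*

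*(c) Let $\nu$ be adapted, and put $\underline m_j=((I-R_t)^T\mathbb E_t\nu)_j$ with $t=\tau(j)$. If $\underline m\ge0$, then $(\Theta')^{-1}\nu\ge\underline m$.*

*Proof.* (a) Let $y=G\zeta$ and $\eta=\Pi y$. Since $\Delta_t\zeta\in\mathcal U_{t+1}$, we have $R_{t+1}\Delta_ty=0$. Also $\Delta_ty_j=\Delta_t\eta_j$ for $j\in B_{t+1}$. Summing the increments of $y_i$ gives

$$y_i=\eta_i-\sum_{t\in T_i}\sum_{j\in B_{t+1}}(R_{t+1})_{ij}\Delta_t\eta_j. \tag{11}$$

Thus $\eta=0$ implies $y=0$. Applying $\mathcal C$ to the right side defines $\Theta=I-\mathcal N$.

The operator $\mathcal N$ links $i$ to $j$ only if $(R_{t+1})_{ij}>0$ for some $\tau(i)\le t<\tau(j)$. Consider a chain of links $i_0,\dots,i_k$. Its times $t_0<\dots<t_{k-1}$ increase, so Lemma 1 gives

$$R_{t_0+1}=R_{t_0+1}R_{t_1+1}\cdots R_{t_{k-1}+1}.$$

All factors are nonnegative, so the $(i_0,i_k)$ entry is positive. The look-ahead bound yields $k\le\tau(i_k)-\tau(i_0)\le r$. Hence $\mathcal N^{r+1}=0$.

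Each constraint has boundedly many links, and $\mathcal C$ is bounded in both norms. This bounds $\Theta$ and $\Theta^{-1}=\sum_{k\le r}\mathcal N^k$.

(b) For $t\ge\tau(j)$, column $j$ of $R_{t+1}$ is the $j$th unit vector. Thus $\Delta_tw^\flat_j=0$, and $w^\flat$ is adapted. The vector $G^TR_{t+1}^T\Delta_tw$ vanishes in the blocks after $t$, and $\Pi$ annihilates its other blocks. This proves the identity. Taking $\mathbb E_{\tau(j)}$ in the definition gives

$$(\Theta'm)_j=m_j-\sum_{t<\tau(j)}\sum_i(R_{t+1})_{ij}\Delta_t(\chi_im_i).$$

The links are those of (a) reversed, so the same argument applies.

(c) Let $m=(\Theta')^{-1}\nu$ and $\mu=\chi m$. By (b) and (9), $\mathbb E_t(\mu-\nu)\in K_t$. Therefore

$$\mathbb E_t\mu=(I-R_t)^T\mathbb E_t\nu+R_t^T\mathbb E_t\mu.$$

For $t=\tau(j)$, entry $j$ on the left is $m_j$. The last term involves only constraints with $\tau(i)<t$, with nonnegative coefficients. Induction on $\tau(j)$ finishes the proof. ■

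The multipliers on the tree differ from $\lambda$ by order one, even as $\varepsilon\to0$. The constant rank condition prevents this from changing the reduced Hessian.

**Lemma 4.** *Under Assumption 1, suppose $\Pi G^T(\mu-\lambda)=0$, and set $\widetilde W=\sum_j(\mu_j-\lambda_j)\nabla^2_{uu}g_j$. If $\zeta$ is a policy with $G\zeta=0$, then $\Pi\widetilde W\zeta=\Pi G^Tw$ for some $w$. In particular, $\mathbb E\,\zeta^T\widetilde W\zeta=0$.*

*Proof.* By constant rank, a vector $\xi\in\mathcal U_t\cap\ker G$ extends to a smooth field $\xi(u)\in\mathcal U_t$ with $\partial_ug(u,0)\xi(u)=0$. Differentiating and multiplying by $\kappa\in K_t$ gives

$$\sum_j\kappa_j\nabla^2_{uu}g_j\,\xi=0\qquad(\kappa\in K_t,\ \xi\in\mathcal U_t\cap\ker G). \tag{12}$$

By (9), $\mu-\lambda=\sum_t\Delta_t\mu$ with $\Delta_t\mu\in K_{t+1}$. Also $\zeta-\mathbb E_t\zeta\in\mathcal U_{t+1}\cap\ker G$. Hence (12) gives

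$$\widetilde W\zeta=\sum_t\phi_t,\qquad \phi_t=\sum_j\Delta_t\mu_j\,\nabla^2_{uu}g_j\,\mathbb E_t\zeta.$$

By (12) again, $\phi_t$ is orthogonal to $\mathcal U_{t+1}\cap\ker G$. Its blocks after $t$ therefore agree with those of $G^Tw_t$, where $w_t$ is a fixed linear function of $\phi_t$. Since $\mathbb E_t\phi_t=0$, the operator $\Pi$ annihilates the remaining blocks of both vectors. Take $w=\sum_tw_t$. ■

### 4.2. Exactness of the critical scenarios

**Theorem 1.** *(Exactness, uniformly in the horizon) Under Assumptions 1–3, there are $\delta,\varepsilon_0,C>0$, depending only on $L,L',r,\rho$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) Problem (3) has a unique solution $u^\varepsilon$, and $|u^\varepsilon-u^*|\le C\varepsilon$ in every scenario.*

*(b) A nominally active constraint $i$ holds with equality in scenario $d$ if and only if $d_t=c^i_t$ for all $t\in T_i$. All other constraints are inactive.*

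*(c) The solution extends to a policy that satisfies every constraint for all $d\in\prod_t\mathbb D_t$.*

*(d) The local solution $\bar u^\varepsilon$ of (7) satisfies $|\bar u^\varepsilon-\mathbb Eu^\varepsilon|\le C\varepsilon^2$. In particular, $|\bar u^\varepsilon_0-u^\varepsilon_0|\le C\varepsilon^2$. Moreover,*

$$|V(\varepsilon)-J^*-\varepsilon\lambda^Tb|\le CN\varepsilon^2.$$

*Proof.* We solve the KKT equations for the proposed active set, and then verify feasibility and optimality.

**Step 1: the equations.** For adapted $(u,m)$, consider

$$F(u,m,\varepsilon)=\Big(\Pi\big[\nabla_uJ+(\partial_ug)^T\chi m\big](u,\varepsilon d),\ \ \mathcal Cg(u,\varepsilon d)\Big)=0. \tag{13}$$

Let $m^0=(\Theta')^{-1}\lambda$ and $\mu^0=\chi m^0$. Lemma 3(b) gives $F(u^*,m^0,0)=0$. Since $(I-R_t)^T\lambda=v^t$, Lemma 3(c) gives $m^0_i\ge1/L$.

Form $\widetilde W$ with $\mu^0$, and put $\mathcal E(\zeta,\nu)=(\Pi\widetilde W\zeta,0)$. By Lemma 3, the derivative of $F$ in $(u,m)$ at this point is

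$$\operatorname{diag}(I,\Theta)\,(\mathcal K+\mathcal E)\,\operatorname{diag}(I,\Theta').$$

Let $Y=\mathcal K^{-1}\mathcal E$. For any $z$, the input part $\zeta$ of $Yz$ satisfies $\Pi G\zeta=0$, and hence $G\zeta=0$. Lemmas 4 and 3(b) then give $Y^2z=(0,w^\flat)$ for some $w$. Thus $Y^3=0$, and

$$(\mathcal K+\mathcal E)^{-1}=(I-Y+Y^2)\mathcal K^{-1}$$

is bounded by $C$. The implicit function theorem in the norm $\|\cdot\|$ yields a solution for $\varepsilon\le\varepsilon_0$, with

$$\|(u^\varepsilon,m^\varepsilon)-(u^*,m^0)-\varepsilon(u',m')\|\le C\varepsilon^2,\qquad\|(u',m')\|\le C. \tag{14}$$

Its constants depend only on the bounds for the inverse and for the derivatives of $F$. Decreasing $\varepsilon_0$, we have $m_i^\varepsilon\ge1/(2L)$.

**Step 2: feasibility.** Put $\hat y=\sum_t\widehat H_td_t-b$, so that $\mathcal C\hat y=0$. Choose a constant sequence $\zeta^0$ with $G\zeta^0=-b$. The affine policy $\hat\zeta=\zeta^0+\sum_tS_td_t$ satisfies

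$$G\hat\zeta+Hd=\hat y. \tag{15}$$

Differentiating (13) gives $\mathcal C(Gu'+Hd)=0$. Hence $\mathcal CG(u'-\hat\zeta)=0$, and Lemma 3(a) gives

$$Gu'+Hd=\hat y. \tag{16}$$

The remainder $e=g(u^\varepsilon,\varepsilon d)-\varepsilon\hat y$ thus satisfies $\|e\|\le C\varepsilon^2$ and $\mathcal Ce=0$. Because the norm controls Lipschitz constants,

$$|e_i(d)|\le C\varepsilon^2\sum_{t\in T_i}|d_t-c^i_t|.$$

With Assumption 3 and $\varepsilon_0$ small, it follows that

$$g_i(u^\varepsilon(d),\varepsilon d)\le-\frac{\varepsilon}{2L'}\sum_{t\in T_i}|d_t-c^i_t|\qquad\text{on }\prod_t\mathbb D_t.$$

The left side is zero on the critical scenario by (13). The nominally inactive constraints are at most $-1/L+C\varepsilon<0$. This proves (b) and (c), once optimality is established.

**Step 3: optimality.** Take $\varepsilon_0\le c\delta$. Let $u$ be feasible for (3), and put $\zeta=u-u^\varepsilon$ and $\gamma=-\mathcal Cg(u,\varepsilon d)$. Then $0\le\gamma_i\le C\delta$.

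The bounds on (8) apply to the Jacobian of $g$, to its transpose, and to the symmetric Hessian of the Lagrangian. These matrices therefore vary by at most $C\delta$ in Euclidean norm as well. Expanding the Lagrangian with multiplier $\chi m^\varepsilon$ and using (13), we obtain

$$\mathbb EJ(u,\varepsilon d)-\mathbb EJ(u^\varepsilon,\varepsilon d)\ge\mathbb E\,(m^\varepsilon)^T\gamma+\tfrac12\mathbb E\,\zeta^T(W+\widetilde W)\zeta-C\delta\|\zeta\|_2^2. \tag{17}$$

Let $\zeta^\perp$ be the input part of $\mathcal K^{-1}(0,\Pi G\zeta)$. Lemmas 2 and 3 give $G(\zeta-\zeta^\perp)=0$ and

$$\|\zeta^\perp\|_2\le C\|\mathcal CG\zeta\|_2\le C\|\gamma\|_2+C\delta\|\zeta\|_2.$$

By Lemma 4 and Assumption 2, the quadratic term in (17) is at least $c\|\zeta\|_2^2-C\|\zeta^\perp\|_2^2$. The first term on the right is at least $\|\gamma\|_2^2/(C\delta)$. For small $\delta$, the right side is therefore at least $c\|\zeta\|_2^2$. This proves (a).

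**Step 4: the first move.** Differentiate the first equation of (13) and take expectations. Since $\mathbb Ed=0$,

$$W\mathbb Eu'+G^T\mathbb E(\chi m')+\tilde q=0,\qquad \tilde q=\mathbb E\sum_j(\mu^0_j-\lambda_j)\big(\nabla^2_{uu}g_j\,u'+\nabla^2_{up}g_j\,d\big).$$

Increments at different stages are orthogonal, so

$$\tilde q=\sum_t\mathbb E\sum_j\Delta_t\mu^0_j\big(\nabla^2_{uu}g_j\,\Delta_tu'+\nabla^2_{up_t}g_j\,d_t\big).$$

By (16), $\Delta_tu'-S_td_t\in\mathcal U_{t+1}\cap\ker G$. By (12), we may thus replace $\Delta_tu'$ by $S_td_t$.

Next, $\Delta_t\mu^0=R_{t+1}^T\Delta_t\mu^0$, and the right side involves only entries $i$ with $t\in T_i$. On the tree, such an entry $\mu^0_i$ has mean $\lambda_i$ and is supported on $d_t=c^i_t$. Therefore $\mathbb E[\Delta_t\mu^0_i\,d_t]=\lambda_ic^i_t$. This shows that $\tilde q=q$, and hence also that $|q|\le C$.

Equation (16) gives $G\mathbb Eu'=-b$, so

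$$M\begin{bmatrix}\mathbb Eu'\\ \mathbb E(\chi m')\end{bmatrix}=-\begin{bmatrix}q\\b\end{bmatrix}.$$

This is the sensitivity system of (7) at $\varepsilon=0$. Since $|M^{-1}|\le C$, the implicit function theorem gives $|\bar u^\varepsilon-u^*-\varepsilon\mathbb Eu'|\le C\varepsilon^2$. Comparison with (14) proves the first claim of (d).

Finally, $\nabla_uJ^T\mathbb Eu'=-\lambda^TG\mathbb Eu'=\lambda^Tb$. Expanding the $N+1$ cost terms proves the second claim. ■

Higher accuracy also requires no exponential computation.

**Corollary 1.** *(Arbitrary order) Fix $k$, $n_d$ and the constants of Theorem 1, and suppose the derivative bounds hold up to order $k+4$. Then $u^\varepsilon_0$ equals a polynomial in $\varepsilon$ up to $O(\varepsilon^{k+1})$, uniformly in $N$. Its coefficients can be computed from the nominal derivatives in a number of arithmetic operations polynomial in $N$.*

*Proof.* The remainder bound follows from the implicit function theorem applied to (13).

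Say that a function has width $a$ if it is a sum of terms, each depending on at most $a$ stages of $d$. On the tree, it can be stored in $O(N^a)$ numbers per entry. Sums, constant matrices, $\mathbb E_t$ and $\mathcal C$ preserve width. Products add widths, and $\chi_i$ has width at most $r$.

By (10), Lemma 3 and Step 1, forming $m^0$ and applying the inverse derivative of $F$ use only these operations, with the number of nested products bounded in terms of $r$. Successive differentiation of (13) therefore gives Taylor coefficients whose widths depend only on $k$ and $r$. ■

For linear plants, the reduced problem is exact and the dependence on the scenario weights disappears.

**Corollary 2.** *(Linear-quadratic case) Suppose the dynamics and constraints are affine, the costs are convex quadratic, and Assumptions 1 and 2 hold. There is $\varepsilon_0>0$, depending only on $L,r,\rho$, such that for $\varepsilon\le\varepsilon_0$ and any scenario sets, the fully branched problem has an affine globally optimal policy whose mean solves (7).*

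*Proof.* Solve the linear equations

$$\Pi\big(\nabla_uJ(u,\varepsilon d)+G^T\nu\big)=0,\qquad\Pi g(u,\varepsilon d)=-\varepsilon b$$

for adapted $(u,\nu)$. By Lemma 2 and (10), the solution is affine in $d$ and within $O(\varepsilon)$ of $(u^*,\lambda)$, with a constant depending only on $L,r,\rho$.

Since $\Pi\hat y=-b$, (15) and Lemma 3(a) give $g=\varepsilon\hat y\le0$. The other constraints stay inactive. By Lemma 3(c), $m=(\Theta')^{-1}\nu$ satisfies $m_i\ge1/L-O(\varepsilon)>0$, again with no dependence on the scenario sets. Thus $(u,\chi m)$ satisfies the KKT conditions on the tree, which suffice by convexity. Averaging the two equations gives the KKT conditions of (7), where $q=0$. ■

### 4.3. Necessity of the multiplier test

We now fix the horizon, and constants may depend on the instance. The *first-order price of uncertainty* is the value of the linear program

$$\Gamma=\min\{\lambda^T\mathbb Es:\ s=-G\zeta-Hd\ge0\text{ on the tree},\ \zeta\text{ a policy}\}. \tag{18}$$

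The next lemma is a standard type of perturbation result [2]. We include its short proof.

**Lemma 5.** *Under Assumption 1 and for small $\delta$, we have $V(\varepsilon)=J^*+\varepsilon\Gamma+O(\varepsilon^2)$. If feasible policies $u^\varepsilon$ have cost $V(\varepsilon)+o(\varepsilon)$, then $-G(u^\varepsilon-u^*)/\varepsilon-Hd$ is bounded, and all its limit points solve (18).*

*Proof.* Since $G$ is onto, (18) is feasible, and its value is nonnegative. Let $\zeta$ be optimal, and choose a constant $\zeta^1$ with $G\zeta^1=-\mathbf 1$. For large $C$, the policy

$$u^*+\varepsilon\zeta+C\varepsilon^2\zeta^1 \tag{19}$$

is feasible and costs $J^*+\varepsilon\Gamma+O(\varepsilon^2)$.

Conversely, let $u^*+\xi$ be feasible with cost at most $J^*+C\varepsilon$. Expand $J+\lambda^Tg$, and use

$$\xi^TW\xi\ge c|\xi|^2-C|G\xi|^2,\qquad |G\xi|\le|g|+C(\varepsilon+|\xi|^2).$$

For small $\delta$, this bounds the cost below by $J^*+c\|g\|_2+c\|\xi\|_2^2-C\varepsilon^2$. Hence $\|\xi\|_2^2$ and $\|G\xi\|_2$ are $O(\varepsilon)$. In particular, $\xi$ is within $O(\varepsilon)$ of a policy in $\ker G$.

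Linear programming duality gives $\mu\ge0$ with $\Pi G^T(\mu-\lambda)=0$ and $\mathbb E\mu^THd=\Gamma$. Expanding $J+\mu^Tg$ and applying Lemma 4 bounds the cost below by

$$J^*+\varepsilon\Gamma+c\|\xi\|_2^2-C\varepsilon^2.$$

This proves the expansion. A cost of $V(\varepsilon)+o(\varepsilon)$ forces $\|\xi\|_2^2=o(\varepsilon)$. The quadratic terms in the cost and constraints are then $o(\varepsilon)$, which proves the last claim. ■

**Theorem 2.** *(Dichotomy) Fix a nominal problem satisfying Assumption 1.*

*(a) If the test is passed, then $\Gamma=\lambda^Tb$ for every disturbance model, and a feasible affine policy has cost $V(\varepsilon)+O(\varepsilon^2)$.*

*(b) Suppose some $P_t$ has more than one vertex. For all integers $D\ge2$ and $n>D$, there is an additive disturbance at one stage, with $n$ independent two-valued parameters, that has the following property. Any feasible policy that agrees with a polynomial in $d$ of degree at most $D$, outside a set of fewer than $2^{n-D-1}$ scenarios, costs at least $V(\varepsilon)+c\varepsilon$ for small $\varepsilon$. Here $c>0$ depends on the model.*

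*(c) In case (b), suppose also that $\lambda$ and the nominal Jacobians are rational. Then computing $\Gamma$ from the input matrix and the probabilities of such an additive disturbance is #P-hard.*

*If all vertices are nondegenerate, exactly one of the cases (a) and (b) occurs.*

*Proof.* (a) By (15), the slack $s=-\hat y$ is feasible for (18). The multiplier $\mu^0$ of Step 1 is dual feasible, and $(\mu^0)^Ts=0$ on the tree. Neither construction used uniqueness of the worst case. Thus $\hat\zeta$ is optimal, $\Gamma=\lambda^Tb$, and (19) is affine.

(b) Necessarily $0<t<N$. Constraints with $\ell(i)<t$ contribute only an orthant factor to $P_t$. We give them slack zero and multiplier $\lambda_i$, and omit their coordinates.

**The disturbance.** The remaining polyhedron $P$ has more than one vertex, so it has a bounded edge $[v,v']$. Choose $y^0$ such that $\mu^Ty^0$ is maximized over $P$ exactly on this edge, and choose $y^1$ with $(v'-v)^Ty^1=1$. There is $\eta_0>0$ such that $\mu^T(y^0+\eta y^1)$ is maximized at $v$ for $-\eta_0\le\eta\le0$, and at $v'$ for $0\le\eta\le\eta_0$. By duality,

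$$h(y):=\max_{\mu\in P}(\mu-\lambda)^Ty=\min\{\lambda^Ts:\ s\ge0,\ s+y\in G\,\mathcal U_t\}. \tag{20}$$

Given $a\in\mathbb Z^n$, put $\eta=\eta_0/(1+|a|)$. For $\beta\in\{0,1\}^n$, let $y(\beta)=\sum_k\beta_k(y^0+\eta a_ky^1)$. Then

$$h(y(\beta))=(v-\lambda)^Ty(\beta)+\eta\,(a^T\beta)^+. \tag{21}$$

Earlier inputs affect the remaining constraints only through $x_t$. By Assumption 1, the matrix $[\partial g/\partial x_t,\ G^t]$ therefore has full row rank. Choose a matrix $Q$ whose $k$th column is mapped by $\partial g/\partial x_t$ to $y^0+\eta a_ky^1$ modulo $G\,\mathcal U_t$.

Let the $\beta_k$ be independent Bernoulli variables with mean $\theta=\theta_0/n$, and set $d_{t-1}=\beta-\theta\mathbf 1$. The model adds $\varepsilon Qd_{t-1}$ to $x_t$ and has no uncertainty at other stages.

**The solution of (18).** Let $s(\beta)$ attain the minimum in (20) for $y(\beta)$, so that $s(0)=0$. This slack is feasible, because $s+Hd$ is constant modulo $G\,\mathcal U_t$ and $G$ is onto.

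For $\beta\ne0$, let $\mu(\beta)=v'$ if $a^T\beta>0$, and $\mu(\beta)=v$ otherwise. Set

$$\mu(0)=\lambda+\sum_{\beta\ne0}\frac{\Pr(\beta)}{\Pr(0)}\,(\lambda-\mu(\beta)).$$

Since $\Pr(0)\ge1-\theta_0$, a small $\theta_0$, independent of $n$ and $a$, makes $\mu(0)>0$. We have $\mu(\beta)\in P$ and $\mathbb E\mu=\lambda$, so $\mu$ is dual feasible. It is complementary to $s$. Hence

$$\Gamma=(v-\lambda)^T\mathbb Ey(\beta)+\eta\,\mathbb E(a^T\beta)^+. \tag{22}$$

Every optimal slack has $s(0)=0$, because $\mu(0)>0$. It then satisfies $s(\beta)+y(\beta)\in G\,\mathcal U_t$, so $\lambda^Ts(\beta)\ge h(y(\beta))$. By (22), equality holds for every $\beta$.

**The scenario count.** Take $a=(1,\dots,1,-(D-1),0,\dots,0)$ with $D$ leading ones. Then

$$(a^T\beta)^+=(1-\beta_{D+1})\sum_{k\le D}\beta_k+\prod_{k\le D+1}\beta_k.$$

This function has degree $D+1$ on each of the $2^{n-D-1}$ subcubes obtained by fixing the last $n-D-1$ coordinates.

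If (b) were false, there would be policies of the stated form with cost $V(\varepsilon)+o(\varepsilon)$ along a sequence $\varepsilon\to0$. Along a subsequence, one fixed subcube contains no exceptional scenario. Lemma 5 then gives an optimal slack of degree at most $D$ on that subcube. This contradicts (21).

(c) The construction is rational and of polynomial size. By (22), an algorithm for $\Gamma$ computes $\mathbb E(a^T\beta)^+$. We finish with a counting argument of the kind used in [5, 8].

Take $a=(a',-k)$ with positive integers $a'$, and let $\beta'$ denote the first $n-1$ coordinates of $\beta$. The second difference of $\mathbb E(a^T\beta)^+$ in $k$ is $\theta\Pr(a'^T\beta'=k)$.

Add a sufficiently large integer $A$ to each $a'_l$, and add $jA$ to $k$. The probability becomes $\theta^j(1-\theta)^{n-1-j}$ times the number of $j$-element solutions of the original subset-sum instance. Summing these numbers over $j$ solves the #P-complete counting version of subset sum. ■

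## 5. Case studies

### 5.1. A critical scenario missed by open-loop signs

Consider two states, two inputs and two parameters, with $x_0=0$ and

$$x_{t+1}=\begin{bmatrix}u_{t,1}+2p_{t,1}-p_{t,2}\\-p_{t,1}+2p_{t,2}\end{bmatrix}+\psi(x_t,p_t).$$

Here $\psi$ is any smooth function that vanishes with its first derivatives at the origin. At stages $1,\dots,N-1$, impose

$$x_{t,1}-u_{t,2}\le0,\qquad x_{t,2}+u_{t,2}\le0.$$

Use the usual grid with equal weights, and minimize

$$u_{0,2}^2+u_{N-1,1}^2-\sum_{t=1}^{N-1}(u_{t-1,1}+u_{t,2}).$$

The nominal solution is $u^*=0$, with multipliers $(1,2)$ at each stage. When the inputs before $t$ are frozen, the two stage-$t$ rows are opposite and the later rows remain independent, so the rank is constant. The stage-$t$ multipliers satisfy $\mu_2-\mu_1=1$, with the single vertex $(0,1)$. Assumptions 1–3 hold uniformly in $N$, with $r=1$.

The closed-loop sensitivity of the first constraint is $(2,-1)+(-1,2)=(1,1)$. By Theorem 1, it binds exactly when the preceding disturbance is $(1,1)$, while the second constraint always binds. The first move is $u_{0,1}=-2\varepsilon+O(\varepsilon^2)$ for every horizon.

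For comparison, take $N=2$ and $\psi=0$. The open-loop signs select $(1,-1)$ and $(-1,1)$. With these scenarios and the nominal one, the optimal move is $u_{0,1}=0$. If the disturbance $(1,1)$ then occurs, the two constraints sum to $2\varepsilon$, and no feasible recourse exists.

### 5.2. A problem that fails the test

Let $N=2$ and $x_1=u_0+\varepsilon\xi$, where $\xi=\sum_{k=1}^nd_{0,k}$ on the usual grid with equal weights. Minimize $-u_0-2u_1$ subject to

$$x_1+u_1\le0,\qquad u_1\le0.$$

This describes a feed at its upper limit that can be throttled to protect a level bound. Here $\lambda=(1,1)$, and $P_1=\{\mu\ge0:\mu_1+\mu_2=2\}$ has two vertices.

The optimal recourse is $u_1=-x_1^+$, which gives the cost $\mathbb E|u_0+\varepsilon\xi|$. Thus $u_0$ is set by the median of $\xi$, and

$$\Gamma=\mathbb E|\xi|\le\sqrt{2n/3}.$$

The level constraint binds in more than half of the $3^n$ scenarios.

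An affine recourse with slope $-\varepsilon a$ needs mean slacks of at least $\varepsilon\sum_k|1-a_k|$ and $\varepsilon\sum_k|a_k|$. It therefore costs at least $n\varepsilon$. Even with equal weights, failure of the test can make affine recourse worse by a factor of order $\sqrt n$.

## 6. Conclusion

For small uncertainty and regular, nondegenerate nominal solutions, the multipliers of the frozen nominal problems decide whether critical scenarios and sensitivities can replace the full tree for every disturbance model. With one vertex at every stage and unique worst cases, each constraint has one critical disturbance sequence, and a problem of nominal size recovers the first move with quadratic error. With a second vertex, suitable disturbances make exponentially many explicit scenarios necessary.

The results concern a single NMPC problem and are local for nonconvex plants. They do not address closed-loop stability. For nonlinear plants, the threshold in Theorem 1 depends on the smallest one-stage weight, and hence on $n_d$ for the usual grid. The general construction in Theorem 2 uses unequal weights and concerns exact first-order optimality, so it leaves room for efficient approximations when the test fails.
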